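\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\zd{\mathrm{d}}
\def\CNIE{\mathrm{CNIE}}
\def\CNDE{\mathrm{CNDE}}
\def\var{\mathrm{var}}

\begin{document}
\title{Cumulative Natural Effects with Unmeasured Treatment-Induced Confounding: An Exact Criterion for Proximal Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a treatment-induced confounder is unmeasured, existing proxy methods identify interventional effects, which can misrepresent the mechanism, or effects along paths that avoid the confounder. We determine what proxies reveal about the cumulative natural direct and indirect effects of a continuous treatment. We assume independent structural errors, positivity and boundedness, and individual responses that vary absolutely continuously with the dose. Two proxies, one of them complete, are conditionally independent of each other and of the mediator and outcome; they are either replicates or admit a chain of bridge functions. The confounder may have any dimension, and no monotonicity, rank preservation or normalization is imposed. We show that the identified set is a single point or the whole real line, and that it is an explicit interval once the mean squared speed of individual responses is bounded. The observed law determines which case holds. For a binary mediator, the effects are point identified if and only if, at almost every dose and covariate value, the joint law of the hidden mediator propensity and the hidden mediator effect carries no loop. For categorical mediators we construct outer bounds that converge to the sharp interval. Under bridge existence and product-rate conditions, each outer bound has a multiply robust, root-$n$ estimator.
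\end{abstract}

\section{Introduction}
Mediation analysis asks how much of the effect of a treatment travels through a given intermediate variable. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) answer this question in terms of what happens to individuals. They add up to the total effect, and the indirect effect vanishes if nobody's outcome is changed through the mediator. They are generally not identified, however, once the treatment affects a common cause of the mediator and the outcome (Avin et al., 2005). Such common causes are often latent. For example, length of schooling may affect later health through smoking. Schooling also shifts socioeconomic status, which influences both smoking and health and is seen only through indicators such as income and occupation.

For measured treatment-induced confounders, three responses are established. One adds assumptions such as monotonicity or absence of interaction (Tchetgen Tchetgen and VanderWeele, 2014). A second reports bounds (Miles et al., 2017), which Levis and Bonvini (2026) characterized sharply through optimal transport. A third changes the estimand to interventional effects (VanderWeele et al., 2014). These need not sum to the average treatment effect, and the interventional indirect effect can be nonzero when no individual has an indirect effect (Miles, 2023). In a separate development, Kawakami and Tian (2026) proposed cumulative natural effects for a continuous treatment, which integrate local natural effects (Knafl et al., 2017) over the dose. Cumulative effects have neither defect.

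For unmeasured confounders, proximal causal inference (Miao et al., 2018; Cui et al., 2024) has been applied to natural effects under pre-treatment confounding (Dukes et al., 2023). Our starting point is Zhang, Shan and Li (2026), who used two proxies of an unmeasured \emph{treatment-induced} confounder to identify interventional effects. They chose that estimand because natural effects are unidentified and because path-specific effects refer to potential values of an abstract variable. Wu et al.\ (2026) identified the effect along the mediated path that bypasses the hidden confounder. To our knowledge, it has remained open when proxies can identify a natural effect that includes \emph{all} paths through the mediator. Two difficulties arise together. The dependence between an individual's confounder values under different treatments is never observed. Moreover, the confounder has no known dimension, order or scale, so even a restriction such as rank preservation has no evident meaning.

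This paper settles the question for cumulative natural effects under the following conditions: independent structural errors, positivity and boundedness, individual responses that are absolutely continuous in the dose, and two conditionally independent proxies that satisfy completeness and are either replicates or admit a chain of bridge functions. We make three contributions. First, we derive the exact identified set, for a hidden confounder of any dimension and a discrete or continuous mediator. It is a point or the whole line, according to whether an identified number $\rho$ is zero, and it is a closed-form interval under a one-parameter sensitivity model. Measuring the confounder would not shrink it. Second, we show that the obstruction is geometric. For a binary mediator, $\rho=0$ exactly when the identified laws of the hidden propensity and the hidden mediator effect carry no loops. For a categorical mediator that individuals select on its expected gain, $\rho=0$ whatever the dimension of the confounder. Third, for categorical mediators we give outer bounds that converge to the sharp interval, with multiply robust estimators that are root-$n$ normal under bridge existence and product-rate conditions.

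The results have a price. They need a continuous treatment and a cross-world model, and they do not identify the classical natural effects between two fixed treatment levels. Our proxy conditions are also stronger than those of Zhang et al.\ (2026); we show that theirs do not suffice.

Section~\ref{sec:id} develops the identification theory and Section~\ref{sec:est} treats estimation. Section~\ref{sec:ill} gives an analytic illustration, and Section~\ref{sec:disc} closes with open questions. Proofs are in the supplementary material that follows the main text.

\section{Nonparametric identification}\label{sec:id}
\subsection{Preliminaries}
Let $A\in[0,1]$ be a dose, $M\in\mathcal M$ a mediator, and $Y$ an outcome. Let $X$ be baseline covariates, transformed to lie in $[0,1]^p$. The treatment-induced confounders are $V=(L,U)$, where $L$ is measured and $U$ is not. The variables $M$, $L$, $U$ and the errors below take values in arbitrary standard Borel spaces.

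\begin{assumption}[Structural model]\label{a:sem}
For measurable maps $g_V,g_M,g_Y$,
\[
V(a)=g_V(a,X,\varepsilon_V),\quad M(a)=g_M(a,V(a),X,\varepsilon_M),\quad Y(a,m)=g_Y(a,V(a),m,X,\varepsilon_Y),
\]
where $A,\varepsilon_V,\varepsilon_M,\varepsilon_Y$ are mutually independent given $X$. The factual variables are $V=V(A)$, $M=M(A)$ and $Y=Y(A,M)$.
\end{assumption}

\begin{assumption}[Positivity and boundedness]\label{a:pos}
(i) $A$ has a positive conditional density $f(a\mid x)$ on $[0,1]$. (ii) Given $X=x$, the variable $g_M(a,v,x,\varepsilon_M)$ has a positive, uniformly bounded density $f(m\mid a,v,x)$ with respect to a fixed probability measure $\lambda$. (iii) $|g_Y|\le1$.
\end{assumption}

When $\mathcal M$ is finite we take $\lambda$ to be uniform. Write $\theta(a,a')=E\{Y(a,M(a'))\}$. For partitions $0=a_0<\dots<a_K=1$ with mesh tending to zero, define the cumulative natural indirect and direct effects by
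\begin{align}
\CNIE&=\lim\sum_{k}\{\theta(a_{k-1},a_k)-\theta(a_{k-1},a_{k-1})\},\label{eq:def}\\
\CNDE&=\lim\sum_{k}\{\theta(a_k,a_k)-\theta(a_{k-1},a_k)\}.\nonumber
\end{align}
Each summand is the ordinary natural effect of a small increase in dose. When $\theta$ is continuously differentiable, the limits are the integrated local effects of Kawakami and Tian (2026). They sum to the total effect $\theta(1,1)-\theta(0,0)$, and their definition does not mention $U$. If every individual's indirect effect of every dose increase is zero, or nonnegative, then so is the $\CNIE$.

Only two features of the confounder matter for the $\CNIE$: how it changes the law of the mediator, and how it changes the effect of the mediator. Let $\mu(a,v,m,x)=E\{g_Y(a,v,m,x,\varepsilon_Y)\mid X=x\}$, and let $H$ be the space of functions in $L_2(\lambda)$ with mean zero. Define
\[
\mathsf s(a,v,x)=\Big(f(\cdot\mid a,v,x)-1,\ \ \mu(a,v,\cdot,x)-\int\mu(a,v,m,x)\,\zd\lambda(m)\Big)\in H\times H .
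\]
We call this the \emph{response state}, and write a generic state as $s=(\pi,\delta)$. Inner products and norms in $H$ and $H\times H$ are written $s\cdot s'$ and $|s|$. Coordinates refer to a fixed orthonormal basis $e_1,e_2,\dots$ of $H$ consisting of bounded functions, and $e_0=1$.

For a binary mediator, with $e_1(m)=2m-1$, the state is a point in the plane:
\[
\pi=2P(M=1\mid a,v,x)-1,\qquad \delta=\{\mu(a,v,1,x)-\mu(a,v,0,x)\}/2 .
\]
Its coordinates are a rescaled propensity and a rescaled mediator effect.

\begin{assumption}[Continuity in the dose]\label{a:cont}
The curve $a\mapsto\theta(a,a)$ is continuous. There is a process $S(a)=(\pi(a),\delta(a))$, equal to $\mathsf s(a,V(a),X)$ almost surely for each $a$, such that
\[
S(a)=S(0)+\int_0^a\dot S(t)\,\zd t,\qquad \mathcal E:=E\int_0^1|\dot S(a)|^2\,\zd a<\infty .
\]
\end{assumption}

The condition on $S$ holds, for instance, if $V(a)$ is Euclidean and absolutely continuous with a square-integrable derivative, and $\mathsf s$ is Lipschitz. The dose may raise the confounder for some individuals and lower it for others, and individual trajectories may cross freely. The assumption is unaffected by relabelling $U$, even separately at each dose.

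\begin{proposition}\label{p:action}
Under Assumptions~\ref{a:sem}--\ref{a:cont}, both limits exist and
\[
\CNIE=E\int_0^1\delta(a)\cdot\dot\pi(a)\,\zd a .
\]
\end{proposition}

The total effect is identified by adjusting for $X$, so it suffices to study the $\CNIE$.

\subsection{Proximal identification}
We observe $O=(X,A,L,Z,W,M,Y)$, where $Z$ and $W$ are proxies of $U$. Write $C=(A,L,X)$, and let $\mathcal T=\{e_j(M),\,Ye_j(M):j\ge0\}$.

\begin{assumption}[Proxies]\label{a:prox}
$Z$, $W$ and $(M,Y)$ are mutually independent given $(U,C)$.
\end{assumption}

\begin{assumption}[Completeness]\label{a:comp}
If $g(U,C)$ is square-integrable and $E\{g(U,C)\mid Z,C\}=0$, then $g(U,C)=0$ almost surely.
\end{assumption}

\begin{assumption}[Replicates or bridges]\label{a:bridge}
At least one of the following holds.\\
(i) $Z$ and $W$ have the same conditional law given $(U,C)$.\\
(ii) For every finite sequence $t_1,\dots,t_k$ in $\mathcal T$, there are square-integrable functions $h_0=1,h_1,\dots,h_k$ of $(W,C)$ with
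\begin{equation}\label{eq:chain}
E(h_i-t_ih_{i-1}\mid Z,C)=0,\qquad i=1,\dots,k .
\end{equation}
\end{assumption}

The measurement laws are unknown and may depend on the dose in any way. Case (i) covers two repeated measurements with Gaussian errors, with no smoothness required of the response state as a function of $u$. Case (ii) is a property of the observed law. It holds, for example, if $W$ is a Euclidean $U$ plus independent standard Laplace errors and each $\sigma_t=E(t\mid U,C)$ has bounded derivatives of all orders in $u$. Then $h_k$ is $\prod_j(1-\partial_{u_j}^2)(\sigma_{t_1}\cdots\sigma_{t_k})$, evaluated at $u=W$.

Let $\nu_{a,x}$ be the law of $S(a)$ given $X=x$. We call $\nu(\zd a,\zd x,\zd s)=\zd a\,P_X(\zd x)\,\nu_{a,x}(\zd s)$ the \emph{response law}.

\begin{theorem}\label{t:law}
Under Assumptions~\ref{a:sem}--\ref{a:bridge}, the law of $O$ determines $\nu$.
\end{theorem}

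This step belongs to the literature on three conditionally independent measurements (Hu and Schennach, 2008; Kuroki and Pearl, 2014; Deaner, 2023). We prove it directly, adapting the use of replicates in Bonhomme et al.\ (2016) and the recursive moment matching of Mazaheri et al.\ (2025), both developed for finite mixtures. Because $U$ itself is not recovered, distinct eigenvalues and a normalization are not needed.

The response law describes the population at each dose, whereas the $\CNIE$ depends on how individuals move between doses. Our main theorem says exactly how much the first reveals about the second. Let $\mathcal P$ be the set of functions
\[
\Phi(a,x,s)=a(1-a)\,Q(a,x,s),
\]
where $Q$ is a polynomial in $a$, $x$ and finitely many coordinates of $s$. Let $\nabla$ denote the gradient in $s$ alone. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu;H\times H)$, and $\mathcal G$ for the closure of $\{\nabla\Phi:\Phi\in\mathcal P\}$ in that space. Finally, put
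\[
\omega(s)=(\delta,0),\qquad \rho=\inf_{\Phi\in\mathcal P}\|\omega-\nabla\Phi\| .
\]
The \emph{identified set} is the set of values of the $\CNIE$ over all models that satisfy Assumptions~\ref{a:sem}--\ref{a:bridge} and induce the given law of $O$.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:sem}--\ref{a:bridge}, there is a unique $v^*\in\mathcal G$ such that
\begin{equation}\label{eq:ce}
\langle v^*,\nabla\Phi\rangle=-\int\partial_a\Phi\,\zd\nu\qquad\text{for all }\Phi\in\mathcal P .
\end{equation}
The quantities $\rho$, $\|v^*\|$ and $\psi^*=\langle\omega,v^*\rangle$ are identified, and the following hold.\\
(i) If $\rho=0$, then $\CNIE=\psi^*$. If $\rho>0$, the identified set is $\mathbb R$.\\
(ii) Under the additional restriction $\mathcal E\le\Gamma^2$, the identified set is empty if $0\le\Gamma<\|v^*\|$, and otherwise equals
\begin{equation}\label{eq:sharp}
\Big[\psi^*-\rho\,(\Gamma^2-\|v^*\|^2)^{1/2},\ \ \psi^*+\rho\,(\Gamma^2-\|v^*\|^2)^{1/2}\Big].
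\end{equation}
(iii) These sets are unchanged if the joint law of $(O,U)$ is known.
\end{theorem}

The reasoning is as follows. By Proposition~\ref{p:action}, the $\CNIE$ is the mean integral of $\omega$ along individual trajectories. If $\omega$ is a gradient, that integral reduces to terms that each involve a single dose, and the proxies identify their means. If it is not, individuals can circulate through the response states without changing any $\nu_{a,x}$, and each circuit transfers some of the total effect between its direct and indirect parts. Repeated circuits explain why the set is unbounded although $Y$ is bounded. The sensitivity parameter $\Gamma$ limits them.

The space $\mathcal G$ and the minimal velocity $v^*$ are standard objects of dynamic optimal transport (Benamou and Brenier, 2000; Ambrosio et al., 2008). For one measured scalar variable, Hoderlein and Mammen (2007) showed that marginal laws determine the mean derivative without monotonicity, and we do not claim that case as a contribution. Divergence-free perturbations were used to prove non-identification in demand analysis by Kono (2025). Theorem~\ref{t:main} requires neither a density nor a dimension for $\nu_{a,x}$. This matters because the point-identified laws below are typically singular.

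\begin{remark}\label{r:iie}
The approach of Zhang et al.\ (2026) corresponds to the first level of this construction. Replace $M(a')$ in \eqref{eq:def} by a random draw from its law given $X$. The limit becomes $E\int_0^1\bar\delta\cdot\partial_a\bar\pi\,\zd a$, where $(\bar\pi,\bar\delta)=E\{S(a)\mid X\}$. This is the value that $\psi^*$ takes if $\mathcal P$ is restricted to functions linear in $s$, whose gradients depend only on $(a,x)$. The higher moments of the response law supply the correction from the interventional effect to $\psi^*$.
\end{remark}

\subsection{The geometry of point identification}
We now describe when $\rho=0$. For a probability measure $\nu_0$ on $H\times H$ with bounded support, let
\[
\rho^2(\nu_0)=\inf_\phi\int|\omega-\nabla\phi|^2\,\zd\nu_0 ,
\]
where $\phi$ ranges over polynomials in finitely many coordinates.

A measure $\nu_0$ on the plane \emph{carries a loop} if there is a random rectifiable Jordan curve whose expected arclength measure equals $g\,\nu_0$ for some $g\in L_2(\nu_0)$. The uniform laws on a circle and on a disc carry loops. A law supported on an arc or a tree does not.

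\begin{theorem}\label{t:geom}
Under Assumptions~\ref{a:sem}--\ref{a:cont}, $\rho^2=\int_0^1E\{\rho^2(\nu_{a,X})\}\,\zd a$. Moreover, let $\nu_0$ have bounded closed support $\mathcal K$.\\
(i) For a binary mediator, $\rho(\nu_0)=0$ if and only if $\nu_0$ carries no loop. In particular, $\rho(\nu_0)=0$ whenever $\mathcal K$ contains no Jordan curve.\\
(ii) For any mediator, $\rho(\nu_0)=0$ if $\mathcal K$ lies in a simple rectifiable arc.\\
(iii) For finite $\mathcal M$, $\rho(\nu_0)=0$ if there is a convex function $G:H\to\mathbb R$ such that $\pi$ is a subgradient of $G$ at $\delta$ for all $(\pi,\delta)\in\mathcal K$.\\
(iv) For finite $\mathcal M$, suppose that $\mathcal K$ is a compact connected smooth submanifold, possibly with boundary, on which $\nu_0$ has a density bounded away from zero. Then $\rho(\nu_0)=0$ if and only if $\oint\delta\cdot\zd\pi=0$ along every closed piecewise smooth curve in $\mathcal K$.
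\end{theorem}

\begin{corollary}\label{c:point}
Suppose that Assumptions~\ref{a:sem}--\ref{a:bridge} hold.\\
(i) For a binary mediator, the $\CNIE$ is point identified if and only if $\nu_{a,x}$ carries no loop for almost every $(a,x)$. In all cases,
\[
\rho^2\le\min\big[E_\nu\{\var(\delta\mid\pi,a,x)\},\ E_\nu\{\var(\pi\mid\delta,a,x)\}\big].
\]
(ii) For any mediator, the $\CNIE$ is point identified if, for almost every $(a,x)$, the state $\mathsf s(a,v,x)$ is an injective Lipschitz function of a scalar index of $v$ with values in a compact interval. The index need not be known and may change with $(a,x)$.\\
(iii) For finite $\mathcal M$, the $\CNIE$ is point identified if $g_M(a,v,x,\varepsilon_M)$ maximizes $\mu(a,v,m,x)-\xi_m(a,x,\varepsilon_M)$ over $m$, for integrable costs $\xi_m$ that do not depend on $v$. The dimension of $V$ is unrestricted.
\end{corollary}

Part (iii) is a random utility model in which individuals choose the mediator for its expected gain, and its proof uses the surplus function of McFadden (1981). The bound in part (i) shows that \eqref{eq:sharp} is narrow, for fixed $\Gamma$, when the propensity nearly determines the mediator effect.

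A one-dimensional confounder is thus neither necessary nor sufficient for identification. It is not sufficient because its response curve may close up into a circle. The analyst does not have to assume any of the structures in Corollary~\ref{c:point}, since $\rho$ is itself a functional of the observed law.

Zhang et al.\ (2026) allow $Z$ to affect $M$ and $W$ to affect $Y$, which Assumption~\ref{a:prox} excludes. The next result shows that some strengthening of their conditions is needed, and that Assumption~\ref{a:cont} cannot be dropped.

\begin{proposition}\label{p:need}
In each of the following settings there are two models with the same observed law and different values of \eqref{eq:def}, although $M$ is binary, $U$ is scalar, and every $\nu_{a,x}$ is supported on a line segment.\\
(i) Assumptions~\ref{a:sem}--\ref{a:cont} hold, but Assumptions~\ref{a:prox}--\ref{a:bridge} are replaced by the conditions of Zhang et al.\ (2026). These are $Z\perp Y\mid U,M,C$ and $W\perp(M,Z)\mid U,C$, completeness of each proxy given $(M,C)$, and existence of their outcome and mediation bridge functions.\\
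(ii) All of our assumptions hold except Assumption~\ref{a:cont}.
\end{proposition}

\section{Estimation}\label{sec:est}
Throughout this section $\mathcal M$ is finite, Assumptions~\ref{a:sem}--\ref{a:bridge} hold, and $\mathcal E\le\Gamma^2$ for a given $\Gamma>0$.

\subsection{Finite-dimensional bounds}
The interval \eqref{eq:sharp} can be approached through finitely many moments of $\nu$, without estimating its support. Let $\Phi_1,\Phi_2,\dots$ list the products of $a(1-a)$ with the monomials in $(a,x,s)$. Fix an integer $J$ and a ridge parameter $\kappa>0$. For $i,j\le J$, put
\[
B_{ij}=\langle\nabla\Phi_i,\nabla\Phi_j\rangle,\quad b_i=\langle\omega,\nabla\Phi_i\rangle,\quad \ell_i=-\int\partial_a\Phi_i\,\zd\nu,\quad c=\|\omega\|^2 .
\]
With $B_\kappa=B+\kappa I$, define
\begin{equation}\label{eq:outer}
\psi^\pm_{J,\kappa}=b^\top B_\kappa^{-1}\ell\pm\big\{(\Gamma^2-\ell^\top B_\kappa^{-1}\ell)(c+\kappa-b^\top B_\kappa^{-1}b)\big\}^{1/2}.
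\end{equation}

\begin{theorem}\label{t:outer}
Under the assumptions of this section, both factors under the square root in \eqref{eq:outer} are strictly positive, and $[\psi^-_{J,\kappa},\psi^+_{J,\kappa}]$ contains \eqref{eq:sharp}. Its endpoints converge to those of \eqref{eq:sharp} as $J\to\infty$ and $\kappa\to0$, at any relative rate. In particular, $b^\top B_\kappa^{-1}\ell\to\psi^*$.
\end{theorem}

The midpoint does not involve $\Gamma$, so its limit is an explicit formula for the $\CNIE$ when $\rho=0$. Strict positivity makes \eqref{eq:outer} a smooth function of the moments, and hence inference needs no margin condition.

\subsection{Multiply robust estimation}
Each entry of $(B,b,\ell,c)$ is a finite linear combination of moments
\[
\tau=E\left\{\frac{\phi(A,X)}{f(A\mid X)}R_1\cdots R_k\right\},\qquad R_i=\frac{E(N_i\mid U,C)}{E(D_i\mid U,C)} ,
\]
where $\phi$ is a known polynomial. For some $m$, the pair $(N_i,D_i)$ is either $(\mathbb I(M=m),1)$, which gives a hidden propensity, or $(Y\mathbb I(M=m),\mathbb I(M=m))$, which gives a hidden outcome regression.

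Consider forward bridge functions $h_i(W,C)$ and backward bridge functions $q_i(Z,C)$ that solve
\begin{equation}\label{eq:fb}
E(D_ih_i-N_ih_{i-1}\mid Z,C)=0,\qquad E(D_iq_i-N_{i+1}q_{i+1}\mid W,C)=0,\qquad i=1,\dots,k,
\end{equation}
with the conventions $h_0=1$ and $N_{k+1}q_{k+1}=1$. When $k=1$ and $R_1$ is an outcome regression, these are the two bridge equations of Zhang et al.\ (2026). Every later equation has the same form, with the preceding solution entering the response.

Let $\eta(A,X)=E(h_k\mid A,X)$ and $\Delta=\{(h_i),(q_i),f(A\mid X),\eta\}$. Define the score
\[
\varphi(O;\Delta)=\frac{\phi(A,X)}{f(A\mid X)}\Big\{h_k+\sum_{i=1}^kq_i(N_ih_{i-1}-D_ih_i)-\eta(A,X)\Big\}+\int_0^1\phi(a,X)\eta(a,X)\,\zd a .
\]

\begin{proposition}\label{p:mr}
Suppose that \eqref{eq:fb} has bounded solutions. Let $\tilde\Delta$ be any bounded working functions with $\tilde h_0=1$, and suppose that $f=f(A\mid X)$ and $\tilde f$ are bounded away from zero. With $r_i=\tilde h_i-h_i$,
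\[
E\{\varphi(O;\tilde\Delta)\}-\tau=\sum_{i=1}^kE\Big\{\frac{\phi}{\tilde f}(\tilde q_i-q_i)(N_ir_{i-1}-D_ir_i)\Big\}+E\Big\{\phi\Big(\frac1{\tilde f}-\frac1f\Big)(\eta-\tilde\eta)\Big\}.
\]
\end{proposition}

The score is therefore unbiased in four cases: either chain of bridge functions is correct, together with either $f$ or $\eta$. Guo et al.\ (2026) construct influence functions for functionals of a latent law by a different route, mainly for latent variables with finite support.

\subsection{Debiased machine learning}
Given $n$ independent copies of $O$, we use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). For each moment $\tau$, estimate $\Delta$ outside a fold, evaluate $\varphi$ inside it, and average over the sample. Substituting the results into \eqref{eq:outer} gives $\hat\psi^\pm_{J,\kappa}$. Let $\|\cdot\|_2$ be the $L_2$ norm under the observed law.

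\begin{theorem}\label{t:dml}
Fix $J$ and $\kappa$. In addition to the assumptions of this section, suppose that for each moment and each fold:\\
(i) equations \eqref{eq:fb} have solutions, $\Delta$ and $\hat\Delta$ are uniformly bounded, and $f$ and $\hat f$ are uniformly bounded away from zero;\\
(ii) each component of $\hat\Delta$ is consistent in $\|\cdot\|_2$;\\
(iii) $\max_i\|\hat h_i-h_i\|_2\,\max_i\|\hat q_i-q_i\|_2+\|\hat f-f\|_2\|\hat\eta-\eta\|_2=o_p(n^{-1/2})$.\\
Then $n^{1/2}(\hat\psi^-_{J,\kappa}-\psi^-_{J,\kappa},\ \hat\psi^+_{J,\kappa}-\psi^+_{J,\kappa})$ is asymptotically normal with mean zero, and the plug-in covariance estimator is consistent.
\end{theorem}

When both asymptotic variances are positive, extending each endpoint by $z_{1-\alpha/2}$ standard errors gives an interval that covers \eqref{eq:sharp} with asymptotic probability at least $1-\alpha$. The theorem concerns fixed $(J,\kappa)$. We do not establish a rate for estimating $\psi^*$ itself, and we do not construct nuisance estimators that satisfy (iii).

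\section{Illustration}\label{sec:ill}
The following exact calculation shows that an identified natural effect and its interventional analogue can have opposite signs. Omit $X$ and $L$, and let $U_0$ be uniform on $[-1/2,1]$. Set $U(a)=U_0$ if $U_0\ge0$, and $U(a)=(1+a)U_0$ otherwise. With $\varepsilon_M$ uniform on $[0,1]$, let
\[
M(a)=\mathbb I\{\varepsilon_M<1/2+U(a)/4\},\qquad Y(a,m)=mU(a).
\]
Let $Z$ and $W$ be replicate measurements of $U$ with Gaussian errors. A higher dose can only switch the mediator off, and it does so only for individuals whom the mediator harms. Every individual indirect effect is therefore nonnegative.

The response states lie on a line segment, so $\rho=0$. Proposition~\ref{p:action} gives
\[
\CNIE=\tfrac18\big[E\{U(1)^2\}-E\{U(0)^2\}\big]=\tfrac1{96},
\]
and every model that satisfies our assumptions and has the same observed law gives this value. In contrast, $E\{U(a)\}=(3-a)/12$. The cumulative interventional indirect effect of Remark~\ref{r:iie} is therefore $\frac18\{(2/12)^2-(3/12)^2\}=-5/1152$. The two-level interventional indirect effect of Zhang et al.\ (2026), comparing doses $1$ and $0$, is $-1/288$.

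\section{Discussion}\label{sec:disc}
Under Assumptions~\ref{a:sem}--\ref{a:bridge}, two proxies reveal as much about cumulative natural effects as the confounder itself would. They also reveal whether those effects are point identified. What remains unknown is circulation among the response states, and the identified number $\rho$ measures how much it can matter.

Several questions remain. First, Assumption~\ref{a:cont} generally excludes a categorical confounder that changes level as the dose increases. Proposition~\ref{p:need}(ii) shows that any extension must restrict the jumps. Second, we left the joint dependence of $L(\cdot)$ and $U(\cdot)$ unrestricted, and a known causal order among them may shrink the identified set. Third, Proposition~\ref{p:need}(i) rules out allowing both direct proxy effects, but leaves open what happens when just one is known to be absent. Finally, choosing $J$ and $\kappa$ from the data, and finding the optimal rate for $\psi^*$, would require quantitative conditions on the measurement errors.

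\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Two cited results}
\begin{lemma}[Superposition principle]\label{l:sup}
Let $(\nu_a)_{a\in[0,1]}$ be weakly continuous probability measures on $\mathbb R^N$, where $N\le\infty$. Let $v(a,y)$ be a Borel field with $\iint\sum_jv_j^2\,\zd\nu_a\zd a<\infty$. Suppose that
\[
\iint\Big(\partial_a\phi+\sum_jv_j\,\partial_{y_j}\phi\Big)\zd\nu_a\zd a=0
\]
for every smooth $\phi$ that depends on $a$ and finitely many coordinates, is bounded with bounded first derivatives, and vanishes for $a$ near $0$ and $1$. Then there is a process $y(a)$ with marginals $\nu_a$ whose coordinates are absolutely continuous and satisfy $\dot y(a)=v(a,y(a))$ for almost every $a$.
\end{lemma}
This is Theorem 8.2.1 of Ambrosio et al.\ (2008) for $N<\infty$, and Theorem 7.1 of Ambrosio and Trevisan (2014) for $N=\infty$.

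For an oriented rectifiable Jordan curve $\gamma$ in the plane, let $T_\gamma$ be its unit tangent times its arclength measure $|T_\gamma|$. Measurability of a random curve refers to $T_\gamma$.

\begin{lemma}[Bonicatto and Gusev, 2022]\label{l:bg}
If $T$ is a finite $\mathbb R^2$-valued measure on the plane with zero distributional divergence, there is a $\sigma$-finite measure $\Lambda$ on oriented rectifiable Jordan curves such that $T=\int T_\gamma\,\zd\Lambda$ and $|T|=\int|T_\gamma|\,\zd\Lambda$.
\end{lemma}

We also use the fact that a smooth function and its first derivatives can be approximated simultaneously and uniformly on a compact box by a polynomial and its first derivatives. Response states are bounded by Assumption~\ref{a:pos}.

\section{Proofs of Proposition~\ref{p:action} and Theorem~\ref{t:law}}
\begin{proof}[Proof of Proposition~\ref{p:action}]
Condition on $(X,\varepsilon_V)$ and integrate out $\varepsilon_Y$ and then $\varepsilon_M$. This gives
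\[
\theta(a,a')=E\int\mu(a,V(a),m,X)f(m\mid a',V(a'),X)\,\zd\lambda(m).
\]
A difference of two densities integrates to zero, so
\[
\theta(a,a')-\theta(a,a)=E[\delta(a)\cdot\{\pi(a')-\pi(a)\}].
\]
The sum in \eqref{eq:def} is therefore $E\int_0^1\delta(\underline a)\cdot\dot\pi(a)\,\zd a$, where $\underline a$ is the partition point preceding $a$. Since $\delta$ is continuous and $|\delta|\le1$, dominated convergence gives the formula. The two sums add to $\theta(1,1)-\theta(0,0)$, so the second limit also exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
Put $\sigma_t=E(t\mid U,C)$ for $t\in\mathcal T$. For square-integrable $g$, put $Kg=E\{g(W,C)\mid U,C\}$. We first show that the observed law determines
\begin{equation}\label{eq:mom}
E\{\beta(C)\sigma_{t_1}\cdots\sigma_{t_k}\}
\end{equation}
for every bounded $\beta$ and all $t_1,\dots,t_k\in\mathcal T$.

Suppose the observed law satisfies Assumption~\ref{a:bridge}(ii). By Assumption~\ref{a:prox}, equation \eqref{eq:chain} reads $E(Kh_i-\sigma_{t_i}Kh_{i-1}\mid Z,C)=0$. Completeness and induction give $Kh_k=\sigma_{t_1}\cdots\sigma_{t_k}$. Hence \eqref{eq:mom} equals $E\{\beta(C)h_k\}$ in every compatible model.

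Otherwise, every compatible model satisfies Assumption~\ref{a:bridge}(i). In such a model,
\begin{equation}\label{eq:form}
E(Kg\;\sigma_t\;K\tilde g)=E\{g(Z,C)\,t\,\tilde g(W,C)\},\qquad t\in\mathcal T.
\end{equation}
The range of $K$ is dense in $L_2(U,C)$, because a function orthogonal to it has zero conditional mean given $(Z,C)$. Take a second compatible model and mark its objects with primes. By \eqref{eq:form} with $t=1$, the map $Kg\mapsto K'g$ is well defined and isometric. Both ranges are dense, so it extends to a unitary map $\mathcal J$ between the two $L_2$ spaces. This map fixes functions of $C$. Multiplication by $\sigma_t$ is bounded, so \eqref{eq:form} gives $\mathcal J\sigma_t=\sigma'_t\mathcal J$. Consequently $\mathcal J(\sigma_{t_1}\cdots\sigma_{t_k})=\sigma'_{t_1}\cdots\sigma'_{t_k}$, and \eqref{eq:mom} agrees in the two models.

Each $\sigma_t$ is bounded, so the moments \eqref{eq:mom} determine the joint law of $C$ and $(\sigma_t)_{t\in\mathcal T}$. By Assumption~\ref{a:sem}, this sequence lists the coordinates in $L_2(\lambda)$ of $f(\cdot\mid A,V,X)$ and of $f(\cdot\mid A,V,X)\mu(A,V,\cdot,X)$. The density is positive, so $\mathsf s(A,V,X)$ is a fixed measurable function of the sequence. Finally, $A\perp\varepsilon_V\mid X$ implies that the law of $\mathsf s(A,V,X)$ given $(A,X)=(a,x)$ is $\nu_{a,x}$. Thus $\nu$ is the law of $(A,X,\mathsf s(A,V,X))$ reweighted by $1/f(A\mid X)$.
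\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\emph{Step 1: the mean velocity.} Take any compatible model. Let $\tilde A$ be uniform on $[0,1]$ and independent of everything else, so that $(\tilde A,X,S(\tilde A))\sim\nu$. Define
\[
v(a,x,s)=E\{\dot S(\tilde A)\mid\tilde A=a,X=x,S(\tilde A)=s\}.
\]
Jensen's inequality gives $\|v\|^2\le\mathcal E$, and Proposition~\ref{p:action} gives $\CNIE=\langle\omega,v\rangle$.

For $\Phi\in\mathcal P$, the map $a\mapsto\Phi(a,X,S(a))$ is absolutely continuous and vanishes at both ends. Integrating its derivative and taking expectations shows that $v$ satisfies the equations in \eqref{eq:ce}. Its orthogonal projection $v^*$ onto $\mathcal G$ therefore satisfies them too. It is the only solution in $\mathcal G$, because gradients are dense there. By Theorem~\ref{t:law}, the quantities $v^*$, $\psi^*$ and $\rho$ are the same in all compatible models.

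\emph{Step 2: validity.} Let $w$ be the component of $\omega$ orthogonal to $\mathcal G$. Then $\|w\|=\rho$ and $\langle\omega,w\rangle=\rho^2$. Since $v-v^*$ is orthogonal to $\mathcal G$,
\[
|\CNIE-\psi^*|=|\langle w,v-v^*\rangle|\le\rho\,(\|v\|^2-\|v^*\|^2)^{1/2}\le\rho\,(\mathcal E-\|v^*\|^2)^{1/2}.
\]
We also have $\mathcal E\ge\|v^*\|^2$. This proves the first claim in (i), the emptiness claim in (ii), and containment in \eqref{eq:sharp}.

\emph{Step 3: other trajectories with the same marginals.} Start from the true model, and let $\nu_a$ be the law of $(X,S(a))$. It is weakly continuous in $a$. Fix $t\in\mathbb R$ and put $v_t=v^*+tw$. This field also satisfies the equations in \eqref{eq:ce}.

A smooth test function that vanishes for $a$ near $0$ and $1$ is $a(1-a)$ times a smooth function. By polynomial approximation, the equations extend to all such functions of finitely many coordinates. Lemma~\ref{l:sup} therefore applies to the field with velocity zero in $x$ and $v_t$ in $s$. It yields a pair $(X,S'(\cdot))$ with $(X,S'(a))\sim\nu_a$ for every $a$, and $\dot S'(a)=v_t(a,X,S'(a))$ coordinatewise. It follows that
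\begin{equation}\label{eq:attain}
E\int_0^1|\dot S'|^2\,\zd a=\|v^*\|^2+t^2\rho^2,\qquad E\int_0^1\delta'\cdot\dot\pi'\,\zd a=\psi^*+t\rho^2 .
\end{equation}
The first quantity is finite, so $S'$ is absolutely continuous as a path in $H\times H$.

\emph{Step 4: a structural model with these trajectories.} Disintegration in standard Borel spaces gives a kernel, jointly measurable in $(a,x,s)$, which for each $a$ is a conditional law of $V(a)$ given $(X,S(a))=(x,s)$. Represent it as the law of $\mathsf g(a,x,s,\zeta)$, with $\mathsf g$ measurable and $\zeta$ an independent uniform variable. Define
\[
\varepsilon'_V=(S'(\cdot),\zeta),\qquad V'(a)=\mathsf g(a,X,S'(a),\zeta).
\]
Keep $g_M$, $g_Y$ and the law of $(X,A,\varepsilon_M,\varepsilon_Y)$. Make $\varepsilon_V'$ independent of $(A,\varepsilon_M,\varepsilon_Y)$ given $X$.

Assumptions~\ref{a:sem} and \ref{a:pos} hold in the new model, with the same map $\mathsf s$. For each $a$, the triples $(X,S'(a),V'(a))$ and $(X,S(a),V(a))$ have the same law. Hence $S'(a)=\mathsf s(a,V'(a),X)$ almost surely, $\theta(a,a)$ is unchanged, and Assumption~\ref{a:cont} holds. The law of the factual $(X,A,V,M,Y)$ is also unchanged. Draw $(Z,W)$ from their original conditional law given these variables. Then the whole law of $(O,U)$ is preserved, and with it Assumptions~\ref{a:prox}--\ref{a:bridge}.

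By Proposition~\ref{p:action}, the two quantities in \eqref{eq:attain} are $\mathcal E$ and the $\CNIE$ of the new model. If $\rho>0$, letting $t$ range over $\mathbb R$ gives every real value. Restricting to $t^2\rho^2\le\Gamma^2-\|v^*\|^2$ gives every point of \eqref{eq:sharp}. If $\rho=0$, take $t=0$. All these models share the law of $(O,U)$, which proves (iii). \qed

\section{Proofs of Theorem~\ref{t:geom} and Corollary~\ref{c:point}}
For a measure $\nu_0$, let $w_0$ be the component of $\omega$ orthogonal to polynomial gradients in $L_2(\nu_0)$. Then
\[
\rho^2(\nu_0)=\int|w_0|^2\,\zd\nu_0=\int\omega\cdot w_0\,\zd\nu_0 .
\]
By approximation, $w_0$ is orthogonal to the gradient of every smooth function of finitely many coordinates.

\begin{lemma}\label{l:pot}
Suppose there is a Borel function $F:\mathcal K\to\mathbb R$ with $\int_\gamma\delta\cdot\zd\pi=F(\gamma(1))-F(\gamma(0))$ for every absolutely continuous curve $\gamma:[0,1]\to\mathcal K$. Then $\rho(\nu_0)=0$.
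\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:sup} to the constant marginals $\nu_0$ and the field $w_0$. As in Step 3, the resulting process $\gamma$ is absolutely continuous in norm. It lies in the closed set $\mathcal K$ at rational times, and hence at all times. Thus
\[
\rho^2(\nu_0)=E\int_\gamma\delta\cdot\zd\pi=E\{F(\gamma(1))-F(\gamma(0))\},
\]
and the difference on the right is integrable. If $F$ is truncated at $\pm n$, the difference has mean zero, since $\gamma(0)$ and $\gamma(1)$ have the same law. Truncation does not increase its absolute value, so dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:geom}]
The function $(a,x)\mapsto\rho(\nu_{a,x})$ is measurable, being an infimum over polynomials with rational coefficients. Write $\bar\rho^2=\int_0^1E\{\rho^2(\nu_{a,X})\}\zd a$. Each $\Phi(a,x,\cdot)$ is a polynomial, so $\rho\ge\bar\rho$.

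For the reverse inequality, take $w$ from Step 2. For each monomial $\phi(s)$, the integrable function $a(1-a)\int w\cdot\nabla\phi\,\zd\nu_{a,x}$ is orthogonal to every polynomial in $(a,x)$, so it vanishes almost everywhere. There are countably many monomials. Hence, for almost every $(a,x)$,
\[
\int w\cdot\omega\,\zd\nu_{a,x}\le\rho(\nu_{a,x})\Big(\int|w|^2\,\zd\nu_{a,x}\Big)^{1/2}.
\]
Integration and the Cauchy--Schwarz inequality give $\rho^2\le\bar\rho\rho$, so $\rho=\bar\rho$.

(i) Suppose $\rho(\nu_0)>0$. Then $w_0\nu_0$ is a nonzero finite divergence-free measure, and Lemma~\ref{l:bg} gives $|w_0|\nu_0=\int|T_\gamma|\,\zd\Lambda$. Restrict $\Lambda$ to a set of finite positive measure and normalize it. The resulting random curve has expected arclength measure at most a constant times $|w_0|\nu_0$. So $\nu_0$ carries a loop.

Conversely, suppose a random Jordan curve has $E|T_\gamma|=g\nu_0$ with $g\in L_2(\nu_0)$. By Green's theorem, $\oint_\gamma\delta\,\zd\pi$ is plus or minus the enclosed area, which is positive. Orient each curve to make the integral positive. Then $E(T_\gamma)=u\nu_0$ for a field $u$ with $|u|\le g$. The curves are closed, so $u$ is orthogonal to all gradients. But $\int\omega\cdot u\,\zd\nu_0$ is the expected area, and is positive. Therefore $\rho(\nu_0)>0$.

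Almost surely such a curve has zero length outside the closed set $\mathcal K$, and so lies in $\mathcal K$. This gives the last claim in (i).

(ii) Let $\gamma_0$ parametrize the arc by arclength, and let $F(\gamma_0(y))$ be the integral of $\delta\cdot\zd\pi$ along $\gamma_0$ from $0$ to $y$. An absolutely continuous curve $\gamma(t)=(\pi_t,\delta_t)$ in the arc equals $\gamma_0(y_t)$ for a continuous function $y$. Since $\gamma_0$ has unit speed,
\[
|F(\gamma(t'))-F(\gamma(t))-\delta_t\cdot(\pi_{t'}-\pi_t)|\le|y_{t'}-y_t|^2 .
\]
By the intermediate value theorem, between times $t<t'$ the curve visits, in order, any finite ordered set of points on the subarc joining $\gamma(t)$ to $\gamma(t')$. Thus $|y_{t'}-y_t|\le\int_t^{t'}|\dot\gamma|$. The summed errors over a partition therefore vanish as its mesh tends to zero, and Lemma~\ref{l:pot} applies.

(iii) Along an absolutely continuous curve in $\mathcal K$, the subgradient inequality gives
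\[
\pi_t\cdot(\delta_{t'}-\delta_t)\le G(\delta_{t'})-G(\delta_t)\le\pi_{t'}\cdot(\delta_{t'}-\delta_t).
\]
Summing over fine partitions yields $\int\pi\cdot\zd\delta=G(\delta_1)-G(\delta_0)$. Integrate by parts and apply Lemma~\ref{l:pot} with $F=\pi\cdot\delta-G(\delta)$.

(iv) If all the closed integrals vanish, the restriction of the one-form $\delta\cdot\zd\pi$ to $\mathcal K$ has a smooth potential, and Lemma~\ref{l:pot} applies. Conversely, suppose $\nabla\phi_n\to\omega$ in $L_2(\nu_0)$. The density is bounded below, so the differentials of $\phi_n|_{\mathcal K}$ converge to that one-form in $L_2$ of the volume measure. By the Poincar\'e inequality, the centred functions $\phi_n|_{\mathcal K}$ converge in the first-order Sobolev space. The limit has the one-form as its weak differential, so it is a smooth potential. All closed integrals then vanish.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:point}]
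The equivalence in (i) follows from Theorems~\ref{t:main} and \ref{t:geom}(i). For the bound, note that $(g(\pi),0)$ is a gradient for every polynomial $g$. Polynomials are dense in $L_2$ of a compactly supported law, so $\rho^2(\nu_0)\le E_{\nu_0}\{\var(\delta\mid\pi)\}$. Since $\omega-\nabla(\pi\delta)=(0,-\pi)$, the same argument with polynomials in $\delta$ gives the other bound. Now integrate over $(a,x)$.

Part (ii) follows from Theorem~\ref{t:geom}(ii).

For (iii), fix $(a,x)$ and define the finite convex function $G(\delta)=E[\max_m\{\delta(m)-\xi_m\}\mid X=x]$. Let $(\pi,\delta)=\mathsf s(a,v,x)$ and $M_v=g_M(a,v,x,\varepsilon_M)$. Then $M_v$ attains the maximum at $\delta$. For every $\delta'\in H$,
\[
G(\delta')-G(\delta)\ge E\{\delta'(M_v)-\delta(M_v)\mid X=x\}=\pi\cdot(\delta'-\delta).
\]
The graph of the subdifferential is closed, so it contains the support of $\nu_{a,x}$. Apply Theorem~\ref{t:geom}(iii).
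\end{proof}

\section{Proof of Proposition~\ref{p:need}}
In both parts $A$ is uniform, and $X$ and $L$ are absent.

(i) Let $r(a)=(1+a)/3$. Given $A=a$, let $Z$ and $W$ be uniform on $[-1,1]$, equal with probability $r(a)$ and independent otherwise. Let $P(M=1\mid A,Z,W)=1/2+Z/4$ and $Y=MW$.

In the first model $U(a)=Z$ for all $a$, and the randomness that generates $W$ from $(a,U)$ is part of $\varepsilon_Y$. The mediator does not respond to the dose, so $\CNIE=0$. In the second model $U(a)=W$ for all $a$, and the randomness that generates $Z$ is part of $\varepsilon_M$. The propensity is now $1/2+r(a)U/4$ and the mediator effect is $U$. So
\[
\CNIE=\{r(1)-r(0)\}E(U^2)/4=1/36 .
\]
In both models the response state is linear in $U$, and Assumptions~\ref{a:sem}--\ref{a:cont} hold.

The two conditional independences hold in the first model because $Z$ is a function of $U$ and $M\perp W\mid A,Z$. They hold in the second because $W$ is a function of $U$ and $Y$ is a function of $(U,M)$. Completeness is trivial for the proxy that equals $U$. For the other proxy, the conditional expectation operator $g\mapsto r(a)g+\{1-r(a)\}E(g)$ is injective, and conditioning on $M$ only introduces weights bounded away from zero and infinity.

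Finally, $h=MW$ solves $E(Y-h\mid Z,M,A)=0$. The function $q(z,m)=1/P(M=m\mid Z=z)$ solves $E(q\mid W,M=m,A)=1/P(M=m\mid W,A)$. These are the two required bridge equations.

(ii) Let $U_0$ be uniform on $[0,1)$, and let $U(a)$ be the fractional part of $U_0+ka$ for an integer $k\ge0$. Put $Z=W=U$, $P(M=1\mid A,U)=1/4+U/2$ and $Y=MU$. The observed law does not depend on $k$. The sum in \eqref{eq:def} is the mean of $\frac12\sum_jU(a_{j-1})\{U(a_j)-U(a_{j-1})\}$. In the limit, the continuous motion contributes $k/4$, and each of the $k$ jumps contributes $-1/2$. The sums are bounded, so the limit of their means is $-k/4$. \qed

\section{Proofs for Section~\ref{sec:est}}
\begin{proof}[Proof of Theorem~\ref{t:outer}]
Work in $L_2(\nu;H\times H)\oplus\mathbb R^J\oplus\mathbb R$. With $\iota_i$ the $i$th unit vector, set
\[
\tilde g_i=(\nabla\Phi_i,\kappa^{1/2}\iota_i,0),\qquad\tilde\omega=(\omega,0,\kappa^{1/2}).
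\]
The $\tilde g_i$ have Gram matrix $B_\kappa$ and inner products $b_i$ with $\tilde\omega$, whose squared norm is $c+\kappa$. Call $\tilde v$ feasible if $\|\tilde v\|\le\Gamma$ and $\langle\tilde g_i,\tilde v\rangle=\ell_i$ for $i\le J$. Splitting $\tilde v$ along the span of the $\tilde g_i$ and its complement shows that $\psi^\pm_{J,\kappa}$ are the maximum and minimum of $\langle\tilde\omega,\tilde v\rangle$ over feasible $\tilde v$.

By the proof of Theorem~\ref{t:main}, the interval \eqref{eq:sharp} is the range of $\langle\omega,v\rangle$ over fields $v$ that satisfy the equations in \eqref{eq:ce} and have $\|v\|\le\Gamma$. For any such $v$, the vector $(v,0,0)$ is feasible. This proves containment.

The second factor in \eqref{eq:outer} is the squared distance from $\tilde\omega$ to the span, which is at least $\kappa$. The number $\ell^\top B_\kappa^{-1}\ell$ is the squared norm of the projection of $(v,0,0)$ onto the span. It could equal $\Gamma^2$ only if $(v,0,0)$ lay in the span and had norm $\Gamma$. The second block would then force all coefficients to vanish, contradicting $\Gamma>0$. So the first factor is also positive.

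Now let $J_n\to\infty$ and $\kappa_n\to0$, and let $(v_n,y_n,z_n)$ be maximizers. Any subsequence has a further subsequence along which $v_n$ converges weakly to some $v$ with $\|v\|\le\Gamma$. For fixed $i$,
\[
\langle\nabla\Phi_i,v_n\rangle=\ell_i-\kappa_n^{1/2}y_{n,i}\to\ell_i,
\]
so $v$ satisfies the equations in \eqref{eq:ce}. Along this subsequence, $\psi^+_{J_n,\kappa_n}=\langle\omega,v_n\rangle+\kappa_n^{1/2}z_n$ tends to $\langle\omega,v\rangle$, which lies in \eqref{eq:sharp}. By containment, the limit is the upper endpoint. The lower endpoint is treated in the same way, and the midpoints then converge to $\psi^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mr}]
As in the proof of Theorem~\ref{t:law}, the forward equations and completeness give $E(D_i\mid U,C)Kh_i=E(N_i\mid U,C)Kh_{i-1}$. By positivity, $Kh_k=R_1\cdots R_k$. Hence $\tau=E(\phi\eta/f)$.

Let $\tilde T=\tilde h_k+\sum_i\tilde q_i(N_i\tilde h_{i-1}-D_i\tilde h_i)$. The forward equations give
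\[
E(\tilde T-h_k\mid C)=E\Big\{r_k+\sum_i\tilde q_i(N_ir_{i-1}-D_ir_i)\,\Big|\,C\Big\}.
\]
Since $r_0=0$, the backward equations give
\[
E\Big\{r_k+\sum_iq_i(N_ir_{i-1}-D_ir_i)\,\Big|\,C\Big\}=\sum_iE\{r_i(N_{i+1}q_{i+1}-D_iq_i)\mid C\}=0 .
\]
Subtracting shows that $E\{\phi(\tilde T-h_k)/\tilde f\}$ is the first term in the proposition. What remains of $E\{\varphi(O;\tilde\Delta)\}-\tau$ is $E\{\phi(\eta-\tilde\eta)/\tilde f\}+E\{\phi(\tilde\eta-\eta)/f\}$, which is the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dml}]
Fix a moment and a fold, and condition on the data outside that fold. Conditions (i) and (ii) imply $\|\varphi(\cdot;\hat\Delta)-\varphi(\cdot;\Delta)\|_2=o_p(1)$. For the integral term in $\varphi$, this uses the lower bound on $f(A\mid X)$. By Chebyshev's inequality, the centred fold average of this difference is $o_p(n^{-1/2})$. Its conditional mean is also $o_p(n^{-1/2})$, by Proposition~\ref{p:mr}, the Cauchy--Schwarz inequality and (iii). Thus
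\[
\hat\tau-\tau=\frac1n\sum_{j=1}^n\{\varphi(O_j;\Delta)-\tau\}+o_p(n^{-1/2}).
\]
There are finitely many moments, so they satisfy a joint central limit theorem. Boundedness and $L_2$ consistency of the scores make their empirical covariance matrix consistent. By Theorem~\ref{t:outer}, the map \eqref{eq:outer} is continuously differentiable near the true moments. The delta method completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ambrosio, L., Gigli, N., and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd edition. Birkh\"auser.
\item Ambrosio, L. and Trevisan, D. (2014). Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. \emph{Analysis \& PDE}, 7.
\item Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. In \emph{Proceedings of IJCAI}.
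\item Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numerische Mathematik}, 84.
\item Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. \emph{Journal of the Royal Statistical Society, Series B}, 78.
\item Bonicatto, P. and Gusev, N. A. (2022). On the structure of divergence-free measures on $\mathbb R^2$. \emph{Advances in Calculus of Variations}, 15.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21.
\item Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119.
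\item Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
\item Dukes, O., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. \emph{Biometrika}, 110.
\item Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\item Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica}, 75.
\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76.
\item Kawakami, Y. and Tian, J. (2026). Cumulative natural direct and indirect effects for causal mediation analysis. arXiv:2606.22165.
\item Knafl, G. J., et al.\ (2017). Incorporating nonlinearity into mediation analyses. \emph{BMC Medical Research Methodology}, 17.
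\item Kono, H. (2025). Untestability of average Slutsky symmetry. Preprint.
\item Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101.
\item Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
\item Mazaheri, B., Squires, C., and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. In \emph{Proceedings of AISTATS}.
\item McFadden, D. (1981). Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\item Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105.
\item Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. \emph{Journal of the Royal Statistical Society, Series B}, 85.
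\item Miles, C. H., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. J. (2017). On partial identification of the natural direct effect. \emph{Journal of Causal Inference}, 5.
\item Pearl, J. (2001). Direct and indirect effects. In \emph{Proceedings of UAI}.
\item Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3.
\item Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. \emph{Epidemiology}, 25.
\item VanderWeele, T. J., Vansteelandt, S., and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \emph{Epidemiology}, 25.
\item Wu, S., Bai, Y., and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.
\item Zhang, X., Shan, J., and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.
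\end{list}
\end{document}
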